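# The Complexity of Accurate Low Rank Fitting with Noisy and Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order methods are applied to low rank problems in order to obtain accurate local minimizers. We ask when any algorithm can do this in polynomial time. For factorization with missing data and any fixed rank $k\ge3$, we show that it is PLS-hard to come within constant distance of a local minimizer whose value lies below an easily attained threshold. The masks are worst case, but the data are bounded integers, and the hardness survives an arbitrary change of every observed entry by up to one.

The picture changes if the measurement operator is injective on matrices of rank at most $3k$. With Gaussian noise in the data, a randomized algorithm then reaches the quadratic convergence region of a strict local minimizer with high probability. Its running time is polynomial in the dimensions, the conditioning and scale of the problem, and the inverse noise level. This covers rank constraints, rank penalties and weighted nuclear norms with strictly increasing weights, together with their quadratic envelopes. Without noise, finding a local minimizer is NP-hard even for rank one and nearly isometric operators.

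## 1. Introduction

Many reconstruction problems in computer vision lead to

$$\min_{\operatorname{rank}X\le k}\|W\odot(X-Y)\|^2, \tag{1}$$

where the binary mask $W$ marks the observed entries of $Y$. Alternation often stalls on this problem [4], and second order methods on a factorization $X=BC^T$ do much better in practice [16]. Valtonen Örnhag, Iglesias and Olsson [28] made such methods available for a large family of non-separable singular value penalties. In their experiments, a small improvement of the objective can change the reconstruction substantially.

A small gradient is therefore not a satisfactory goal. One wants the local minimizer itself. Newton's method finds it rapidly from a sufficiently close starting point, if the minimizer is non-degenerate. This paper is about the cost of getting that close.

### 1.1. Framework and Contributions

Let $X\in\mathbb R^{n_1\times n_2}$ and $k\le n=\min(n_1,n_2)$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. Given non-negative, non-decreasing sequences $(a_i)_{i=1}^k$ and $(b_i)_{i=1}^k$, put

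$$h(X)=\sum_{i=1}^{\operatorname{rank}X}\big(a_i\sigma_i(X)+b_i\big)$$

if $\operatorname{rank}X\le k$, and $h(X)=\infty$ otherwise. Its quadratic envelope is $r_h=(h+\|\cdot\|^2)^{**}-\|\cdot\|^2$. For a linear operator $\mathcal A$ and data $y\in\mathbb R^m$ we consider

$$f_y(X)=h(X)+\|\mathcal AX-y\|^2,\qquad \tilde f_y(X)=r_h(X)+\|\mathcal AX-y\|^2 .$$

The bilinear objective of [28] is

$$r_h\big(\operatorname{diag}\boldsymbol\gamma(B,C)\big)+\|\mathcal A(BC^T)-y\|^2,\qquad \gamma_i=\tfrac12\big(\|B_i\|^2+\|C_i\|^2\big), \tag{2}$$

where $B_i,C_i$ are the columns of the factors. Our positive result uses three assumptions.

- **(A1)** For some $\theta,\alpha>0$ we have $\|\mathcal A\|^2\le1-2\theta$, and $\|\mathcal AX\|\ge\alpha\|X\|$ whenever $\operatorname{rank}X\le3k$.
- **(A2)** $y=\bar y+\nu\xi$, where $\bar y$ is arbitrary and unknown, $\nu>0$, and $\xi$ is standard Gaussian.
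- **(A3)** With $a_0=0$, no index satisfies both $a_{i-1}=a_i>0$ and $b_i=0$. We write $\omega>0$ for a lower bound on the non-zero numbers among the $b_i$ and the $a_i-a_{i-1}$.

The upper bound in (A1) is the usual normalization that makes the relaxation exact. The constant $\alpha$ may be small, and there may be many local minimizers. Assumption (A3) admits hard and soft rank penalties, strictly increasing weights, and every penalty with $b_1>0$. It excludes repeated positive weights with $b_i=0$, as in the nuclear and truncated nuclear norms.

Our contributions are the following.

i) For every fixed $k\ge3$, refining a good approximate solution of (1) to a local minimizer is PLS-hard, and noise of constant size in every observed entry does not help (Theorem 1).

ii) Under (A1)–(A3), a strict local minimizer of both $f_y$ and $\tilde f_y$ can be computed to accuracy $\epsilon$, with high probability, in polynomially many operations followed by $O(\log\log(1/\epsilon))$ Newton steps. At this minimizer the Hessian of (2) is polynomially conditioned modulo its symmetries (Theorem 2).

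iii) Without (A2), finding a local minimizer is NP-hard, even when (A1) and (A3) hold (Theorem 3).

Thus neither restricted injectivity nor noise can be dropped from ii), unless NP or PLS admits efficient algorithms.

### 1.2. Related Work

The formulation (2) extends the treatment of weighted nuclear norms in [17] and builds on the quadratic envelope [5]. Uniqueness of low rank stationary points for such envelopes is proved in [6, 22], under restricted isometry and conditions on the noise or on a spectral gap. For the factorized nuclear norm, see [18, 19]. These results concern regimes without spurious low rank solutions. Theorem 2 needs no small isometry constant, gap or ground truth, and its conclusion is correspondingly local.

Global minimization of (1) is NP-hard [14], and related approximation problems are conditionally hard [15]. These results say nothing about local minimizers. For quadratic programs, finding a local minimizer is NP-hard [1] and finding a KKT point is CLS-complete [13]. Theorem 3 is a reduction from [1]. Theorem 1 uses von Staudt's arithmetic with points and lines [23], which also underlies Mnëv's universality theorem [20]. Our contribution there is to make these constructions insensitive to the observed values, while controlling all local minimizers below a threshold.

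General second order methods find approximately stationary points in time polynomial in $1/\epsilon$ [21]. Such points need not be near a local minimizer. Generic linear perturbations remove degeneracy [12], but that result gives no complexity bound. Smoothed analysis [26] has been applied to factorized semidefinite programs of large width [3], and recently to continuous methods such as Gauss–Newton in convex and radially monotone settings [9].

Our algorithm varies the data during the descent, as in the noising heuristic [8]. Its analysis is related in spirit to isolation arguments for global optima [2] and to prediction by random walk perturbation [11]. The dual objective below is a form of the forward–backward envelope [27].

## 2. Overview of the Approach

### 2.1. Missing Data and Incidence Geometry

An entry of $BC^T$ is the inner product of a row of $B$ and a row of $C$. A chain of observed blocks can force one of these vectors to be exponentially long. A bounded inner product then says that the two vectors are almost exactly orthogonal, whatever its value is.

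Orthogonality is incidence of a point and a hyperplane. The mask can therefore describe a ruler construction that noise hardly affects. We let this construction evaluate a hard function of some free parameters, and let one further entry observe the result. Section 3.2 gives the details.

### 2.2. A Dual Objective

Assume (A1) and let $M=I-\mathcal A^*\mathcal A$, so that $2\theta I\preceq M\preceq I$. For a matrix with SVD $Z=\sum z_iu_iv_i^T$, write $s_i=z_i-a_i/2$ and $z_{n+1}=0$. Von Neumann's trace inequality gives

$$\phi(Z):=\max_X\big\{2\langle X,Z\rangle-\|X\|^2-h(X)\big\}=\sum_{i\le k}\big[[s_i]_+^2-b_i\big]_+ . \tag{3}$$

By its equality case, the maximizers are the matrices $P_r(Z)=\sum_{i\le r}s_iu_iv_i^T$, formed from any SVD of $Z$, for which

$$s_r>0,\quad s_r\ge\sqrt{b_r}\quad(\text{if }r\ge1),\qquad s_{r+1}\le\sqrt{b_{r+1}}\quad(\text{if }r<k). \tag{4}$$

Write $\|Z\|_{M^{-1}}^2=\langle Z,M^{-1}Z\rangle$ and define

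$$\Psi_y(Z)=\|Z-\mathcal A^*y\|^2_{M^{-1}}+\|y\|^2-\phi(Z).$$

Expanding the squares shows that, for all $X$ and $Z$,

$$f_y(X)+\|Z-MX-\mathcal A^*y\|^2_{M^{-1}}=\Psi_y(Z)+\big[h(X)+\|X\|^2-2\langle X,Z\rangle+\phi(Z)\big]. \tag{5}$$

The bracket vanishes at the maximizers in (3). It is non-negative, also when $h$ is replaced by $r_h$. Hence

$$f_y(P_r(Z))\le\Psi_y(Z)\ \text{ under (4)},\qquad f_y(X)\ge\tilde f_y(X)\ge\Psi_y(MX+\mathcal A^*y). \tag{6}$$

On a region where (4) holds and $P_r$ is smooth, half the gradient and half the Hessian of $\Psi_y$ are

$$G_{y,r}(Z)=M^{-1}(Z-\mathcal A^*y)-P_r(Z),\qquad H_r(Z)=M^{-1}-DP_r(Z).$$

### 2.3. Overview of Algorithm

Let $X_{\rm in}$ be a starting point of rank at most $k$ that does not depend on the noise, for instance $0$. Let $\Lambda\ge10$ be an upper bound for

$$n_1,\ n_2,\ m,\ a_k,\ b_k,\ \|\bar y\|,\ f_{\bar y}(X_{\rm in}),\ \nu,\ 1/\nu,\ 1/\alpha,\ 1/\theta,\ 1/\omega. \tag{7}$$

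We may then take $\alpha=\theta=\omega=1/\Lambda$. The parameters are

$$\beta=\Lambda^{-c_1},\quad \delta=\beta^{c_2},\quad \mu=\Lambda^{-14},\quad \eta=\Lambda^{-12}\delta,\quad T=\lfloor\Lambda^{-5}\eta^{-2}\rfloor,$$

where $c_1$ and then $c_2$ are large absolute constants. Let $h^\beta$ be the penalty with $b_i$ replaced by $b_i^\beta=\max(b_i,\beta^2)$. Denote its objective by $F_y$ and its dual objective by $\Psi^\beta_y$.

Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Draw a random walk $\Xi_t\in\mathbb R^m$ with $\Xi_0=0$ and $N(0,\eta^2I)$ increments, and set

$$y_t=y-\Xi_\tau+\Xi_t .$$

This path of data vectors arrives at the actual data at time $\tau$. Keep a list of matrices, initially $\{X_{\rm in}\}$, and perform the following round for $t=0,\dots,\tau$.

1. Select the listed matrix $X$ with the smallest $F_{y_t}(X)$. If this value or $\|y_t\|^2$ exceeds $\Lambda^5$, put $X_t=X$ and end the round. Such a round is *idle*.

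2. Starting from $X$, iterate
$$\hat X=X-\tfrac1{1-\theta}\mathcal A^*(\mathcal AX-y_t),\qquad X'\in\arg\min\big\{h^\beta(\cdot)+(1-\theta)\|\cdot-\hat X\|^2\big\}$$
until $\|X'-X\|\le\delta^2$. Put $X_t=X'$, $Z_t=(1-\theta)\hat X+\theta X'$ and $r=\operatorname{rank}X_t$. Add $X_t$ to the list.

3. If $H_r(Z_t)$ has a unit eigenvector $D$ with eigenvalue below $\mu$, add $X^\pm=P_r(Z_t\pm\delta D)$ to the list. Such a round is a *fork*.

The output is $(X_\tau,Z_\tau)$.

At a fork, the next change of the data favours one of $X^\pm$, and the algorithm gains from that in expectation. The objective is non-negative, so this cannot happen often. Since $\tau$ is random, it is unlikely to happen in the last round.

## 3. Main Theoretical Results

In the first theorem, $y$ is the vector of observed entries and $f_y$ is the objective of (1).

**Theorem 1.** *Fix $k\ge3$. From an instance of local max-cut one can construct, in polynomial time, a binary mask and an integer vector $\bar y$ with entries bounded in terms of $k$ alone. For every $y$ with $\|y-\bar y\|_\infty\le1$ the following hold.*

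*(a) The minimum in (1) is attained. For rational $y$, a feasible matrix with $f_y\le26$ can be computed in polynomial time.*

*(b) If a matrix is within distance $1/2$ of a local minimizer $X$ with $f_y(X)\le36$, then the signs of certain prescribed entries of that matrix form a locally maximal cut.*

Gaussian noise with $\nu\le1/(2\sqrt{\log m})$ stays in this cube with probability at least $1-2/m$. A polynomial time method that solves the task in (b) with constant probability on such noisy data would therefore solve all of PLS in randomized polynomial time. Every descent method started from the matrix in (a) respects the threshold $36$.

In the next theorem, an operation is a real arithmetic operation or comparison, an SVD or symmetric eigendecomposition, or a random draw.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Assume (A1)–(A3), and let $\Lambda\ge10$ bound the quantities (7). The algorithm stops after at most $\Lambda^c$ operations. With probability at least $1-6/\Lambda$, over the noise and the random draws, there is a matrix $X^*$ such that:*

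*(a) $f_y(X^*)\le f_y(X_{\rm in})+1/\Lambda$, and for $\|X-X^*\|\le\Lambda^{-c}$,*
$$f_y(X)\ge\tilde f_y(X)\ge f_y(X^*)+\Lambda^{-c}\|X-X^*\|^2 .$$

*(b) With $r=\operatorname{rank}X_\tau=\operatorname{rank}X^*$, the Newton iterates $Z^{j}$ for $G_{y,r}=0$, started at $Z_\tau$, satisfy $\|P_r(Z^{j})-X^*\|\le2^{-2^j}$.*

*(c) Let $X^*=U\Sigma V^T$ be a compact SVD. The objective (2) with $r$ columns is a polynomial near $(U\sqrt\Sigma,V\sqrt\Sigma)$. Its Hessian there is at least $\Lambda^{-c}$ on the orthogonal complement of the directions generated by its symmetries. If $0<a_1<\dots<a_k$, there are no such directions, and Newton's method for (2) converges quadratically from the corresponding factorization of $X_\tau$.*

The failure probability can be made arbitrarily small by enlarging $\Lambda$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and let $h$ be the rank one constraint. Unless P = NP, no polynomial time algorithm finds a matrix within distance $1/3$ of a local minimizer of $f_y$ for all rational $\mathcal A,y$ that satisfy*
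$$(1-\epsilon)\|X\|^2\le4\|\mathcal AX\|^2\le(1+\epsilon)\|X\|^2\quad\text{for every }X.$$

### 3.1. Theoretical Background

We use five known facts.

**(F1)** Local max-cut is PLS-complete [25]. The input consists of symmetric non-negative integer weights $w_{ij}$ with $w_{ii}=0$. The task is to find $x\in\{\pm1\}^q$ with $x_i\sum_jw_{ij}x_j\le0$ for all $i$.

**(F2)** Every rational point and line of the projective plane can be obtained from the standard frame by joins and meets. Every rational projectivity of a rational line is a composition of perspectivities with rational centres and lines. See [10, 23].

**(F3)** If $\|\mathcal A\|<1$, every local minimizer of $\tilde f_y$ is a local minimizer of $f_y$ with the same value, and the global minimizers coincide [5]. Theorems 1 and 3 thus carry over to the relaxation, after rescaling the mask, data and threshold in Theorem 1.

**(F4)** For non-negative, non-decreasing weights, $\sum a_i\gamma_i(B,C)\ge\sum a_i\sigma_i(BC^T)$ [17].

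**(F5)** Let $A$ be the adjacency matrix of a graph and let $\kappa>0$ be a non-integer. Consider $x^T(\kappa A+\kappa I-\mathbf 1\mathbf 1^T)x$ on $\{x\ge0,\ \mathbf 1^Tx\le1\}$. If the stability number is below $\kappa$, the only local minimizer is $0$. Otherwise every local minimizer has $\mathbf 1^Tx=1$ [1, proof of Theorem 2.6].

### 3.2. Proof of Theorem 1

In this subsection, constants depend on $k$ only. We first move the cut problem to a torus. Let

$$g(t)=\sum_{i<j}w_{ij}\cos t_i\cos t_j-\frac14\sum_i\cos^2t_i,\qquad \bar w=1+\sum_{i<j}w_{ij}.$$

**Lemma 1.** *Let $\epsilon\le(10\bar w)^{-3}$. Suppose that $|\partial_ig(t)|\le\epsilon$ and $\partial_i^2g(t)\ge-\epsilon$ for all $i$. Then $|\sin t_i|\le(4\epsilon)^{1/3}$ for all $i$, and the signs of the $\cos t_i$ form a locally maximal cut.*

*Proof.* Put $x_i=\cos t_i$ and $g_i=\sum_jw_{ij}x_j-x_i/2$. Then

$$\partial_ig=-g_i\sin t_i,\qquad \partial_i^2g=-g_ix_i-\tfrac12\sin^2t_i .$$

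Multiplying the second assumption by $|\sin t_i|$ gives $\frac12|\sin t_i|^3\le2\epsilon$. The same assumption gives $x_i\sum_jw_{ij}x_j\le\frac12+\epsilon$. Rounding $x$ to signs changes the left side by at most $2\bar w(4\epsilon)^{2/3}<1/10$. The result is an integer below $1$. ∎

**Ruler constructions.** We represent points and hyperplanes by non-zero vectors in $\mathbb R^k$, so that incidence is orthogonality. A *program* is a list that begins with the frame points $e_1,\dots,e_k$ and $\mathbf 1$. Every later element is the point incident with $k-1$ earlier hyperplanes, or the hyperplane incident with $k-1$ earlier points. These are its *parents*.

There are also $q$ *free points*. One parent of the $i$th free point is the *virtual* hyperplane $(-\sin\frac{t_i}2,\cos\frac{t_i}2,0,\dots,0)$, which is not in the list. We abbreviate the point $(x,x',1,0,\dots,0)$ by $(x,x')$.

**Lemma 2.** *There are a constant $c_0>0$ and rational vectors $\mathbf n_*,\mathbf p_*$, depending on $k$ only and with $\|\mathbf n_*-e_3\|\le1/10$, such that the following holds. For every graph and every fixed $S\ge1$, one can construct in polynomial time a program with these properties.*

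*(a) For all $t$, unit representatives of the parents of any element form a matrix with smallest singular value at least $c_0$.*

*(b) The program contains the points $(\cos t_i,0)$ and ends with $(2^{-J}g(t),0)$. Here $J$ is polynomially bounded and $|2^{-J}g|\le1/S$.*

*(c) For $t\in\{0,\pi\}^q$, unit representatives $u$ of the listed points and $v$ of the listed hyperplanes satisfy $|u\cdot\mathbf n_*|\ge c_0$ and $|\mathbf p_*\cdot v|\ge c_0$.*

*Proof.* The frame yields the hyperplanes $x_i=0$ and $x_i=x_j$, and hence the point $e_1+e_2+e_3$. We can now work in the plane spanned by $e_1,e_2,e_3$. Each join receives $e_4,\dots,e_k$ as additional parents, and each meet receives the hyperplanes $x_4=0,\dots,x_k=0$. By (F2), any fixed finite set of rational points and lines is available.

Place the $i$th free point on the line at infinity, so that it is the direction with angle $t_i/2$. The perpendicular direction is its image under a rational projectivity, which we realize by perspectivities. Join the first direction to $(-1,0)$ and the second to $(1,0)$. The two lines meet in $(\cos t_i,\sin t_i)$, and vertical projection gives $(\cos t_i,0)$. No step degenerates for any $t_i$. In particular, the centre of a perspectivity lies on neither of its lines, and perpendicular lines are distinct.

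Now suppose that $(x,0)$ and $(x',0)$ are given, with $x,x'\in[-1,1]$. Projection along $(1,-1)$ gives $(0,x')$, and hence the horizontal line at height $x'$. On it we obtain the points $(x,x')$ and $(1,x')$.

- To average, project $(x,x')$ along $(1,-1)$ to the diagonal, and then vertically to $(\frac{x+x'}2,0)$.
- To multiply, intersect the line through $(0,0)$ and $(1,x')$ with the vertical line through $(x,0)$. Project the result horizontally to the diagonal, and then vertically to $(xx',0)$.

These steps never degenerate either. Expanding the weights in binary, $4g$ is a sum of polynomially many terms $\pm2^l\cos t_i\cos t_j$. Products, averages and the constants $0,\pm1$ therefore compute $2^{-J}g$, with all intermediate values in $[-1,1]$. Further halving gives (b). There are finitely many types of step, each depending continuously on a compact set of parameters. This gives (a).

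For $t\in\{0,\pi\}^q$, every point lies in the square $[-1,1]^2$ or in a fixed finite set. Every hyperplane belongs to a fixed finite set, or comes from a line that meets the square and is vertical or has slope in $[-1,1]$. The hyperplane $e_3$ misses the square, and the point $e_1+2e_2$ misses this compact family of lines. Small rational perturbations $\mathbf n_*$ and $\mathbf p_*$ of these two vectors also miss the finite sets. This proves (c). ∎

**The instance.** Let $S$ be a large constant integer that clears all denominators below. Let $s$ be the length of the program, and let $N$ be a sufficiently large polynomial in $s$ and the input size. In a factorization $X=BC^T$, each row and each column of $X$ carries a vector in $\mathbb R^k$. We specify the rows, the columns, the observed entries and their targets $\bar y$.

1. There are $k$ *base columns*. Their ideal vectors form a fixed rational basis that begins with $\mathbf n_*,e_1$.
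2. There is one row for each frame point. There is also a block $U_1$ of $k$ rows, whose ideal vectors form a fixed rational basis that begins with $\mathbf p_*$. All these rows are observed against the base columns. The targets are $S$ times the inner products of the ideal vectors.
3. There are further blocks $U_2,\dots,U_N$ of $k$ rows and $V_1,\dots,V_{N-1}$ of $k$ columns. We observe $U_jV_j^T$ with target $4SI$, and $U_{j+1}V_j^T$ with target $S\operatorname{diag}(2,1,\dots,1)$.
4. Every other point of the program is a row, and every listed hyperplane is a column. Each is observed against its non-virtual parents with target $0$.
5. Each row of item 4 is observed against the first base column. Each column of item 4 is observed against the first row of $U_N$. These *normalizing entries* have target $8$.
6. The last point is observed against the second base column. This *output entry* has target $-3$.

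Write $y=(y',y_0)$ and $\bar y=(\bar y',-3)$, with the output entry last. Let $\mathcal Z=\{\zeta:\|\zeta-\bar y'\|_\infty\le7\}$. If $f_y(X)\le36$, the observed entries of $X$ other than the output form a vector $\zeta\in\mathcal Z$. We now describe all matrices of rank at most $k$ with a given $\zeta\in\mathcal Z$.

**The frame and the chain.** For large $S$, the observed $k\times k$ blocks in items 2 and 3 are invertible. We may therefore choose the factorization so that the base columns are ideal. The rows of item 2 are then $S$ times their ideal vectors, up to $O(1)$.

A further change of basis of the form $I+O(1/S)$, continuous in $\zeta$, makes the frame rows exact multiples of $e_1,\dots,e_k,\mathbf 1$. The first two base columns become

$$\mathbf n=\mathbf n_*+O(1/S),\qquad \mathbf m=e_1+O(1/S).$$

Item 3 gives $U_{j+1}=A_jU_j$ with $A_j=\operatorname{diag}(\frac12,\frac14,\dots,\frac14)+O(1/S)$. Right multiplication by such matrices preserves a cone of row vectors of aperture $O(1/S)$ around $e_1^T$. Within this cone it multiplies the first coordinate by a factor in $[\frac13,\frac23]$. The first row $e_1^TA_{N-1}\cdots A_1U_1$ of $U_N$ therefore equals $\varepsilon\mathbf p^T$, where

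$$\mathbf p=\mathbf p_*+O(1/S),\qquad 3^{-N}\le\varepsilon\le S(2/3)^{N-1}.$$

Everything so far is determined by $\zeta$.

**The perturbed program.** Consider an entry $u\cdot v=\zeta_e$ of item 4. We know the entries $u\cdot\mathbf n=\zeta_u$ and $\varepsilon\,\mathbf p\cdot v=\zeta_v$, and both have magnitude at least $1$. For frame rows this follows from Lemma 2(c) and the size of $S$. Given these two entries, the equation $u\cdot v=\zeta_e$ is equivalent to

$$u^T\big(I-\kappa_e\,\mathbf n\mathbf p^T\big)v=0,\qquad \kappa_e=\frac{\varepsilon\zeta_e}{\zeta_u\zeta_v},\qquad|\kappa_e|\le7\varepsilon. \tag{8}$$

This equation is homogeneous in $u$ and in $v$, and it is exponentially close to exact incidence.

Run the program with (8) in place of each non-virtual incidence. By Lemma 2(a), each step is a smooth function of its parents and of the $\kappa_e$ on a neighbourhood of fixed size, with derivatives up to order three bounded by a constant. Induction and the chain rule give a constant $C$ with the following property. As long as $\|\kappa\|_\infty\le C^{-s}$, all elements are defined for all $t$, and their derivatives in $(t,\kappa)$ up to order three are at most $C^s$. Enlarging $C$, we conclude that for large $N$:

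$$\text{each perturbed element is within }C^s\varepsilon\text{ of the exact one, in }C^2\text{ as a function of }t. \tag{9}$$

Every matrix with entries $\zeta$ realizes the perturbed program for some $t$. Indeed, the vector of the $i$th free point lies on the virtual hyperplane for some $t_i$. By induction, every vector is then the solution of $k-1$ independent equations of the perturbed program, which is unique up to scale.

Conversely, call $(t,\zeta)$ *finite* if $u\cdot\mathbf n\ne0$ and $\mathbf p\cdot v\ne0$ for all listed elements. In that case we can scale the elements to match the normalizing entries. This gives a matrix $X(t,\zeta)$ of rank $k$ with entries $\zeta$. Finiteness is an open condition, and $X(t,\zeta)$ is continuous in $t$.

**The objective.** Let $u$ be the last point and $\zeta_u\in[1,15]$ its normalizing entry. The output entry is

$$\Gamma(t,\zeta)=\zeta_u\,\frac{u\cdot\mathbf m}{u\cdot\mathbf n}.$$

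This expression is defined and continuous for all $(t,\zeta)$, finite or not. The function $\chi(x)=(m_1x+m_3)/(n_1x+n_3)$, formed from the coordinates of $\mathbf m$ and $\mathbf n$, has $\chi(0)=O(1/S)$. Its derivative on $[-1,1]$ is bounded below by a positive constant.

Lemma 2(b) and (9) now give $|\Gamma|\le1$ for large $S$ and $N$, so that $1\le\Gamma-y_0\le5$. They also give

$$\big\|2^J\chi^{-1}\big(\Gamma(\cdot,\zeta)/\zeta_u\big)-g\big\|_{C^2}\le\epsilon,\qquad \epsilon=O(2^JC^s\varepsilon).$$

For large $N$, Lemma 1 therefore applies to every local minimizer of $\Gamma(\cdot,\zeta)$, for every $\zeta\in\mathcal Z$. At finite pairs,

$$f_y(X(t,\zeta))=\|\zeta-y'\|^2+\big(\Gamma(t,\zeta)-y_0\big)^2. \tag{10}$$

*Proof of (b).* Let $X$ be a local minimizer with $f_y(X)\le36$. Then $X=X(t,\zeta)$ for a finite pair with $\zeta\in\mathcal Z$. Vary $t$ with $\zeta$ fixed. Since $\Gamma-y_0>0$, (10) shows that $t$ is a local minimizer of $\Gamma(\cdot,\zeta)$. By Lemma 1, the numbers $\cos t_i$ are exponentially close to the signs of a locally maximal cut.

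The entry of $X$ in the row of $(\cos t_i,0)$ and the second base column is, up to an exponentially small error, $\chi(\cos t_i)$ times a number in $[1,15]$. We have $\pm\chi(\pm1)>3/4$. Thus this entry has the sign of $\cos t_i$ and magnitude greater than $1/2$.

*Proof of (a).* The right side of (10) attains its minimum on the product of the torus and $\mathcal Z$. Taking $\zeta=y'$ shows that this minimum is at most $25$. At a minimizer, Lemma 1 places $t$ within $O(\epsilon^{1/3})$ of $\{0,\pi\}^q$ in each coordinate. For large $N$ this distance is much smaller than $C^{-s}$. Lemma 2(c) and (9) then bound $|u\cdot\mathbf n|$ and $|\mathbf p\cdot v|$ below by $c_0/2$ for unit representatives. The pair is therefore finite. Every feasible matrix with $f_y\le36$ is of the form $X(t,\zeta)$, so we have found a global minimizer of (1).

The pair $(0,y')$ is finite for the same reason. The factors of $X(0,y')$ are obtained by solving polynomially many $k\times k$ linear systems in succession, each with at most singly exponential coefficients and inverse. Polynomially many bits of precision thus give rational factors with $f_y\le26$. ∎

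### 3.3. Proof of Theorem 2

We write $x\lesssim x'$ if $x\le\Lambda^{O(1)}x'$. All exponents $O(1)$ are absolute and independent of $c_1,c_2$.

Call $Z$ *$(r,\Delta)$-separated* if $z_i-z_{i+1}\ge\Delta$ for $i=r$ and for every $i<r$ with $a_i\ne a_{i+1}$. For $r=0$ there is no condition. Let $\mathcal T$ be the space of matrices $UA+A'V^T$, where $U,V$ contain the first $r$ singular vectors of $Z$. Its elements have rank at most $2r$.

**Lemma 3.** *Let $Z$ be $(r,\Delta)$-separated, with $\Delta\le1$ and $\|Z\|\lesssim1$. Then $P_r$ is smooth near $Z$, and its first two derivatives are bounded by $(\Lambda/\Delta)^{O(1)}$. The map $DP_r(Z)$ is self-adjoint with range in $\mathcal T$.*

*Proof.* The map $2P_r$ is the gradient of $\sum_{i\le r}s_i^2$. Group the indices by equal weights. A group with weight $a$ contributes

$$\frac1{2\pi\mathrm i}\oint(\lambda-a/2)^2\operatorname{tr}\left(\lambda I-\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}\right)^{-1}d\lambda ,$$

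where the circle of integration stays at distance at least $\Delta/2$ from the spectrum. Differentiating the resolvent gives the bounds, and residues express the derivatives through the SVD. If $\Pi$ is the smooth projector onto the first $r$ left singular vectors, then $P_r=\Pi P_r$. Thus $DP_r=(D\Pi)P_r+\Pi\,DP_r$ takes values in $\mathcal T$. ∎

The next lemma describes a single round.

**Lemma 4.** *Consider a non-idle round, and drop the index $t$. Step 2 decreases $F_y$ and stops after at most $1+\Lambda^6\delta^{-4}$ iterations. We have $X=P_r(Z)$, $\|G_{y,r}(Z)\|\le\delta^2$ and $\|Z\|\le\Lambda^4$. Whenever the indices are in range,*

$$s_r\ge\sqrt{b_r^\beta}+\frac{\theta\beta}4,\qquad s_{r+1}\le\sqrt{b^\beta_{r+1}}-\frac{\theta\beta}4, \tag{11}$$

*and $Z$ is $\big(r,\theta\min(s_r,\omega/2)\big)$-separated. At a fork, with $\ell=\alpha\delta$,*

$$F_y(X^\pm)\le F_y(X)+\eta\ell/4,\qquad\|\mathcal A(X^+-X^-)\|\ge\ell. \tag{12}$$

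*Proof.* Since $\|\mathcal A\|^2\le1-2\theta$, each iteration lowers $F_y$ by at least $\theta$ times the squared step length. This bounds the number of iterations.

Up to a constant, $\|\cdot-Z\|^2$ equals $(1-\theta)\|\cdot-\hat X\|^2+\theta\|\cdot-X\|^2$. Therefore, for all $X''$,

$$h^\beta(X'')+\|X''-Z\|^2\ge h^\beta(X)+\|X-Z\|^2+\theta\|X''-X\|^2. \tag{13}$$

In particular $X=P_r(Z)$. If $X_{\rm old}$ is the preceding iterate, then $G_{y,r}(Z)=(I-\theta M^{-1})(X_{\rm old}-X)$, which has norm at most $\delta^2$. By (A1) we have $\|X\|\le2\Lambda^{7/2}$. Since $Z=MX+\mathcal A^*y+MG_{y,r}(Z)$, the bound on $\|Z\|$ follows.

We test (13) in three ways, writing $x_i=\sigma_i(X)$.

- Deleting the last term of $X$ gives $(1-\theta)s_r^2\ge b_r^\beta$.
- If $r<k$ and $s_{r+1}>0$, adding $s_{r+1}u_{r+1}v_{r+1}^T$ gives $(1+\theta)s_{r+1}^2\le b_{r+1}^\beta$.
- Exchanging $x_i$ and $x_{i+1}$ gives $z_i-z_{i+1}\ge\theta(x_i-x_{i+1})$. For $i=n$ this inequality holds trivially.

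The first two tests imply (11). The third gives the separation, because $x_i-x_{i+1}\ge(a_{i+1}-a_i)/2$ for $i<r$.

Let $\mathcal B$ be the ball of radius $\theta\beta/4$ around $Z$. On $\mathcal B$, condition (4) holds for $h^\beta$ and all matrices are $(r,\theta\beta/2)$-separated. Let $L=\beta^{-O(1)}\geq 1$ be the resulting bound from Lemma 3. By (5) we have $\Psi_y^\beta(Z)\le F_y(X)+\delta^4$. At a fork, (6) and Taylor's formula give, for large $c_2$,

$$F_y(X^\pm)\le F_y(X)+\delta^4+2\delta^3+\mu\delta^2+L\delta^3\le F_y(X)+2\mu\delta^2 .$$

Here $2\mu\delta^2\le\eta\ell/4$. Since $M^{-1}\succeq I$, we also have

$$\langle D,X^+-X^-\rangle\ge2\delta(1-\mu)-L\delta^2\ge\delta .$$

Now (A1) completes the proof of (12). ∎

**The random walk.** We analyse the *forward model*, in which $y_t=y+\Xi_t$, the rounds continue until time $T$, and $\tau$ is independent of them. Given $\tau$ and the walk, the two models differ only by a shift of the Gaussian vector $y_0$ by $\Xi_\tau$. The total variation distance between their histories up to time $\tau$ is therefore at most

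$$\mathbb E\|\Xi_\tau\|/\nu\le\eta\sqrt{mT}/\nu\le1/\Lambda. \tag{14}$$

Lemmas 5 and 6 refer to the forward model.

**Lemma 5.** *Round $\tau$ is idle with probability at most $1/\Lambda$, and is a fork with probability at most $1/\Lambda$. For every integer $w\ge1$,*

$$\mathbb E\big[\mathbf 1_{w\le\tau\le T-w}\,\|X_\tau-X_{\tau-w}\|\big]\lesssim\eta\sqrt w. \tag{15}$$

*Proof.* Let $V_t=F_{y_t}(X_t)$ and $d_t=\mathbb EV_t+m\eta^2-\mathbb EV_{t+1}$. We use the identity

$$F_{y+e}(X)=F_y(X)-2\langle e,\mathcal AX-y\rangle+\|e\|^2. \tag{16}$$

The matrix $X_t$ stays in the list and the next increment is independent of it, so $d_t\ge0$. Also $\mathbb EV_0\le2\Lambda^3$ and $V_T\ge0$. Consequently,

$$\mathbb EV_t\le3\Lambda^3,\qquad\sum_{t<T}d_t\le3\Lambda^3\le\Lambda^9T\eta^2 .$$

The first bound also holds for the value selected in step 1, and $\mathbb E\|y_t\|^2\le2\Lambda^3$. Markov's inequality bounds the probability of an idle round by $5/\Lambda^2$.

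After a fork, $V_{t+1}$ is at most the smaller of the two values $F_{y_{t+1}}(X^\pm)$. Conditionally on the past, their average has mean at most $V_t+m\eta^2+\eta\ell/4$. Their difference is Gaussian with standard deviation at least $2\eta\ell$, by (12) and (16). A minimum of two numbers is their average minus half their distance. Hence

$$d_t\ge\Big(\sqrt{2/\pi}-\tfrac14\Big)\eta\ell\;\mathbb P(\text{round }t\text{ is a fork}).$$

Summing over $t$ bounds the probability of a fork at $\tau$ by $2\Lambda^9\eta/\ell\le1/\Lambda$.

For (15), let $w\le t\le T-w$. Both $X_{t-w}$ and $X_t$ are in the list at time $t+w$, and $F_{y_t}(X_{t-w})\ge V_t$. By (16),

$$F_{y_{t+w}}(X_{t-w})-V_{t+w}\ \ge\ \big[2\langle y_{t+w}-y_t,\ \mathcal A(X_t-X_{t-w})\rangle\big]_+ .$$

Taking expectations gives

$$\sum_{j=t-w}^{t+w-1}d_j\ \ge\ \sqrt{2/\pi}\;\eta\sqrt w\;\mathbb E\|\mathcal A(X_t-X_{t-w})\| .$$

Sum over $t$, note that each $d_j$ occurs at most $2w$ times, and use (A1). ∎

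It remains to return from $h^\beta$ to $h$. Call a round *marginal* if it is neither idle nor a fork, and

$$r<k,\qquad b_{r+1}=0,\qquad s_{r+1}\ge-\beta .$$

By (11), a marginal round has $|s_{r+1}|\le\beta$.

**Lemma 6.** *For large $c_1$, round $\tau$ is marginal with probability at most $3/\Lambda$.*

*Proof.* **Case 1: $a_{r+1}=0$.** Here $\|Z-X\|\le\sqrt n\,\beta$. Thus $y_\tau$ belongs to

$$\mathcal Y_0=\big\{y:\ \|\mathcal A^*(\mathcal AX-y)\|\le2n\beta\ \text{ for some }X\text{ of rank below }k\big\}.$$

Let $E$ have independent standard Gaussian entries in its leading $k\times k$ block and zeros elsewhere. Since $\|\mathcal A\|\le1$, the vector $y_\tau$ is distributed as $y'+\nu\mathcal AE$ with $y'$ independent of $E$. Condition on $y'$, and fix one value $E_0$, if there is any, for which this vector lies in $\mathcal Y_0$. Let $X_0$ be a witness.

For any other such $E$, with witness $X$, the matrix $R=X-X_0-\nu(E-E_0)$ has rank at most $3k$ and satisfies $\|\mathcal A^*\mathcal AR\|\le4n\beta$. By (A1), $\|R\|\le4n\beta/\alpha^2$. So the leading block of $X_0+\nu(E-E_0)$ has smallest singular value $\lesssim\beta$. One of its columns is then within distance $\lesssim\beta$ of the span of the others. Conditioning on those other columns, as in [24], shows that this has probability $\lesssim\beta$.

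**Case 2: $a_{r+1}>0$.** By (A3) we have $a_{r+1}\ge a_r+\omega$. Hence $z_{r+1}\ge\omega/4$, and $s_r\ge\omega/4$ if $r\ge1$. In particular, $Z$ is $(r,\theta\omega/4)$-separated. The bounds of Lemma 3 are now independent of $\beta$.

Take $w=\lceil\beta/\eta^2\rceil$, so that $\beta\le w\eta^2\le2\beta$. The condition $w\le\tau\le T-w$ fails with probability $\lesssim\beta$. When it holds, put $Z^\circ=MX_{\tau-w}+\mathcal A^*y_{\tau-w}$. In a non-idle round,

$$\|Z_\tau-Z^\circ\|\le\|X_\tau-X_{\tau-w}\|+\|y_\tau-y_{\tau-w}\|+\delta^2 .$$

By (15) and Markov's inequality, there is a number $\rho\lesssim\sqrt\beta$ such that the right side exceeds $\rho$ with probability at most $1/\Lambda$.

Condition on $\tau$ and on the history up to time $\tau-w$. Then $Z^\circ$ is fixed, and $y_\tau$ is Gaussian with covariance $w\eta^2I$. Fix $r$. Let $\mathcal Y$ be the set of those $y$ for which some $(r,\theta\omega/4)$-separated $Z$ satisfies

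$$\|Z\|\le\Lambda^4,\quad\|Z-Z^\circ\|\le\rho,\quad H_r(Z)\succeq\mu I,\quad\|G_{y,r}(Z)\|\le\beta,\quad|s_{r+1}|\le\beta .$$

We claim that $\mathbb P(y_\tau\in\mathcal Y)\lesssim\sqrt\beta$. A union bound over $r$ then finishes the proof.

Fix one such pair $(Z',y')$. Let $H=H_r(Z')$, and let $\mathcal T$ be the space associated with $Z'$. Write $\mathcal N(Z)=\sum_{i>r}z_iu_iv_i^T$, so that $\|\mathcal N(Z)\|_2=z_{r+1}$. Lemma 3 with zero weights applies to $Z-\mathcal N(Z)$. Define the convex function

$$\psi(y)=\big\|\mathcal N(Z')+D\mathcal N(Z')H^{-1}M^{-1}\mathcal A^*(y-y')\big\|_2 .$$

For any other pair $(Z,y)$, Taylor expansion of $G$ gives

$$\|Z-Z'-H^{-1}M^{-1}\mathcal A^*(y-y')\|\lesssim\rho^2+\beta\lesssim\beta .$$

The matrix inside $\psi(y)$ is therefore within $\lesssim\beta$ of $\mathcal N(Z)$, and within $\lesssim\sqrt\beta$ of $\mathcal N(Z')$. In particular, there is $\epsilon'\lesssim\beta$ with

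$$|\psi(y)-a_{r+1}/2|\le\epsilon'\quad\text{on }\mathcal Y. \tag{17}$$

Let $u,v$ be leading singular vectors of that matrix. Then $\mathcal AR$ is a subgradient of $\psi$ at $y$, where

$$R=M^{-1}H^{-1}D\mathcal N(Z')[uv^T].$$

Applying $HM$ gives $R-DP_r(Z')[MR]=D\mathcal N(Z')[uv^T]$. By Lemma 3, $R\in uv^T+\mathcal T$, so $R$ has rank at most $2r+1$.

Since $\|\mathcal N(Z')\|_2\ge\omega/4$, for large $c_1$ we have $\langle uv^T,\mathcal N(Z')\rangle\ge\frac12\|\mathcal N(Z')\|_2$. The matrix $\mathcal N(Z')$ lies in $\mathcal T^\perp$, and the projection of $uv^T$ onto $\mathcal T^\perp$ has rank at most one. That projection thus has norm at least $\frac12$. It follows that $\|R\|\ge\frac12$, and (A1) gives $\|\mathcal AR\|\ge\alpha/2$.

So at every point of $\mathcal Y$, some subgradient of $\psi$ has a coordinate of magnitude at least $\alpha/(2\sqrt m)$. Split $\mathcal Y$ into $2m$ parts according to this coordinate and its sign. By convexity and (17), each part meets every line in the corresponding coordinate direction in a set of diameter at most $4\sqrt m\,\epsilon'/\alpha$. Its probability is therefore $\lesssim\beta/\sqrt\beta$, as claimed. ∎

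**Proof of (a) and (b).** The operation count follows from Lemma 4 and the choice of parameters. By (14) and Lemmas 5 and 6, the last round of the actual algorithm is neither idle, a fork nor marginal, with probability at least $1-6/\Lambda$. Assume this, and write $Z=Z_\tau$.

Now $r=k$, or $b_{r+1}^\beta=b_{r+1}$, or $s_{r+1}<-\beta$. In every case, (11) shows that (4) holds on $\mathcal B$ for the original penalty $h$. On the ball of radius $\rho_1=\min(\theta\beta/4,\mu/(2L))$ around $Z$ we have $\nabla^2\Psi_y=2H_r\succeq\mu I$. The gradient at $Z$ has norm at most $2\delta^2$. For large $c_2$, the function $\Psi_y$ therefore has a critical point $Z^*$ with

$$\|Z^*-Z\|\le2\delta^2/\mu\le\rho_1/2 .$$

Let $X^*=P_r(Z^*)$. Then $Z^*=MX^*+\mathcal A^*y$, and (5) gives $f_y(X^*)=\Psi_y(Z^*)$. For $\|X-X^*\|\le\rho_1/2$, (6) gives

$$\tilde f_y(X)\ge\Psi_y\big(Z^*+M(X-X^*)\big)\ge f_y(X^*)+2\mu\theta^2\|X-X^*\|^2. \tag{18}$$

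Moreover,

$$f_y(X^*)\le\Psi_y(Z)\le\Psi_y^\beta(Z)\le F_y(X_{\rm in})+\delta^4\le f_y(X_{\rm in})+k\beta^2+\delta^4 .$$

This proves (a). The Newton errors $e_j=\|Z^j-Z^*\|$ satisfy $e_{j+1}\le(L/\mu)e_j^2$, with $e_0\le2\delta^2/\mu$. Since $P_r$ is $L$-Lipschitz, (b) follows for large $c_2$.

**Proof of (c).** Let $x_i=\sigma_i(X^*)$ and $(B^*,C^*)=(U\sqrt\Sigma,V\sqrt\Sigma)$. Suppose that $|\gamma_i-x_i|\le\theta\beta/8$ for all $i\le r$. By (11) and the separation, $\operatorname{diag}\boldsymbol\gamma$ is a maximizer in (3) for the diagonal matrix with entries $\gamma_i+a_i/2$, $i\le r$, padded with zeros. The bracket in (5) then vanishes, which forces $r_h=h$ at $\operatorname{diag}\boldsymbol\gamma$. Thus, within distance $\beta^{O(1)}$ of $(B^*,C^*)$, the objective (2) is

$$\Phi(B,C)=\sum_{i\le r}(a_i\gamma_i+b_i)+\|\mathcal A(BC^T)-y\|^2 .$$

By (F4) we have $\Phi(B,C)\ge f_y(BC^T)$, with equality at $(B^*,C^*)$. So this point is a local minimizer. Let $\mathcal Q$ be the quadratic term of $\Phi$ there, and put $\mathcal L(\dot B,\dot C)=\dot BC^{*T}+B^*\dot C^T$. From (18),

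$$\mathcal Q(d)\ge2\mu\theta^2\|\mathcal Ld\|^2. \tag{19}$$

The non-zero singular values of $\mathcal L$ are at least $\sqrt{x_r}\ge\sqrt\beta$. Its kernel consists of the directions $d(K)=(B^*K,-C^*K^T)$. Expanding $\Phi(B^*e^{tK},C^*e^{-tK^T})$ to second order gives

$$\mathcal Q(d(K))=\frac18\sum_{i,j}\Big[(a_i+a_j)(x_i+x_j)(K_{ij}+K_{ji})^2+(a_j-a_i)(x_i-x_j)(K_{ij}-K_{ji})^2\Big].$$

Each coefficient is either zero or at least $\beta^{O(1)}$. The zero coefficients correspond to rotations among columns of equal weight, and to changes of basis among columns of weight zero. These are symmetries of $\Phi$.

Let $d$ be orthogonal to the symmetry directions, and write $d=d_1+d_2$ with $d_1\in\ker\mathcal L$ and $d_2\perp\ker\mathcal L$. By (19), $\|d_2\|\le\beta^{-O(1)}\sqrt{\mathcal Q(d)}$. By the formula above,

$$\|d_1\|\le\beta^{-O(1)}\sqrt{\mathcal Q(d_1)}\le\beta^{-O(1)}\Big(\sqrt{\mathcal Q(d)}+\sqrt{\mathcal Q(d_2)}\Big).$$

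Since $\mathcal Q(d_2)\lesssim\|d_2\|^2$, we obtain $\mathcal Q(d)\ge\beta^{O(1)}\|d\|^2$.

If $0<a_1<\dots<a_k$, no coefficient of a non-trivial term vanishes. The quartic $\Phi$ then has a region of quadratic Newton convergence of radius $\beta^{O(1)}$. The numbers $x_1,\dots,x_r,0$ are at least $\beta$ apart. By perturbation of singular vectors [7], the factorization of $X_\tau$ is, up to signs of columns, within $\beta^{-O(1)}\delta^2$ of $(B^*,C^*)$. For large $c_2$ it lies in that region. ∎

### 3.4. Proof of Theorem 3

Take the matrix in (F5), with $\kappa$ a half-integer, and add a zero row and column with index $0$ for the slack variable. Scale the result to a rational matrix $Q$ with $\|Q\|_2\le\epsilon$. Let $d$ denote the diagonal of $X$.

The form $\|X\|^2+d^TQd$ is rational and positive definite. An $LDL^T$ decomposition and binary expansion of the pivots write it, in polynomial time, as a sum of squares of rational linear forms. We thus obtain rational $\mathcal A,y$, with the required bounds on $\mathcal A$, such that

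$$4\|\mathcal AX-y\|^2=\|X\|^2+d^TQd-2\,\mathbf 1^Td+\text{const}.$$

The zero matrix is not a local minimizer. Let $X=uv^T$ be one, with $\|u\|=\|v\|$. The substitution $(u_i,v_i)\mapsto(e^tu_i,e^{-t}v_i)$ preserves $d$, so stationarity gives $|u_i|=|v_i|$ for all $i$. Hence $\|X\|=\|d\|_1$. Every nearby diagonal is realized by a nearby rank one matrix with the same property. Therefore $d$ is a local minimizer of

$$\|d\|_1^2+d^TQd-2\,\mathbf 1^Td .$$

If $d_i<0$, the partial derivative $-2\|d\|_1+2(Qd)_i-2$ is negative. So $d\ge0$, and $d/\|d\|_1$ is a local minimizer of $x^TQx$ on the standard simplex.

By (F5), there are two cases. If the stability number is below $\kappa$, then $d$ is a multiple of $e_0$, and minimizing over the multiple gives $X_{00}=1$. Otherwise $X_{00}=0$. A matrix within distance $1/3$ of $X$ thus decides the stable set problem. ∎

## 4. Conclusions

For the penalties covered by (A3), non-convexity does not prevent accurate local minimization, provided that the data are noisy and the operator is injective on low rank matrices. With missing entries, refinement to a local minimizer is PLS-hard despite the noise. If the missing entries are instead given an inverse polynomial weight and noisy values, Theorem 2 applies to the modified problem.

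The results have limits. The exponent in Theorem 2 is large, the minimizer is local, and the algorithm is not the VarPro scheme of [28]. Theorem 1 uses designed masks whose completions have exponentially large entries, so it does not contradict the good behaviour seen on real sequences. We leave open missing data with $a_1>0$ or with rank at most two, and the penalties excluded by (A3).
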